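\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ham}{\mathsf{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kopt}{k^\star}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large The Factor of Two in the Inverse Sensitivity Mechanism}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For any function into an $N$-point metric space, the $\eps$-differentially private inverse sensitivity mechanism has error at most the local modulus of continuity at radius $\frac{2}{\eps}\log\frac{N}{\beta}$, with probability $1-\beta$. We determine how far any mechanism can reduce this radius, in the worst case over functions and metrics, for $\eps\le1$ and $\beta\le1/12$. Under pure privacy the optimal radius is $\frac1\eps(2\log N+\log\frac1\beta\pm O(1))$. For real-valued functions with $N$ values it is $\frac1\eps(\log N+\log\frac1\beta\pm O(1))$. We then allow error $C\ge1$ times the modulus, fix $C,\eps,\beta$, and let $N\to\infty$. Under pure privacy the optimal coefficient of $\frac1\eps\log N$ is $2$ for all $C<2$ and $1$ for all $C>2$. Under $(\eps,\delta)$-privacy with $\delta\to0$ and $\log\frac1\delta=o(\log N)$, it is exactly $2/\lfloor C\rfloor$. In particular, for $C<2$, relaxing to approximate privacy does not improve even the leading constant of the inverse sensitivity mechanism.
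\end{abstract}

\section{Introduction}

This paper asks how accurately an arbitrary function can be released under differential privacy, when the error at each dataset is compared with the variation of the function near that dataset. Let $f:\X^n\to\T$ take values in a metric space $(\T,d)$ with $N$ points, and let $\dist$ denote Hamming distance. The relevant measure of variation is the local modulus of continuity at radius $k$,
\[
\omega_f(x;k)=\max\{d(f(x),f(y)):\dist(x,y)\le k\}.
\]
Asi and Duchi~\cite{AD20} built a theory of instance optimality on this quantity. They showed that the modulus at radius $1/\eps$ bounds the local minimax risk from below, up to constants. For the upper bound they analyzed the \emph{inverse sensitivity mechanism}, which is the exponential mechanism~\cite{MT07} with score $\len_f(x;t)=\min\{\dist(x,y):f(y)=t\}$:
\begin{equation}\label{mech:inv}
\Prob(M(x)=t)\propto e^{-\eps\len_f(x;t)/2}.\tag{M.1}
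\end{equation}
The value $f(x)$ has weight one, so
\begin{equation}\label{eq:classical}
\Prob\big(\len_f(x;M(x))>k\big)\le Ne^{-\eps k/2}.
\end{equation}
Hence, with probability $1-\beta$, the error is at most $\omega_f(x;\frac2\eps\log\frac N\beta)$.

A packing argument shows that half of this radius is necessary. The other half pays for the normalizing constant in~\eqref{mech:inv}, which depends on the data. Because the radius scales as $1/\eps$, the gap amounts to a factor of two in the privacy budget. We ask three questions about it.
\begin{enumerate}[(i)]
\item Does every mechanism pay the factor of two?
\item The local minimax optimality of~\cite{AD20} allows a constant factor in the loss. Can a constant factor in the error buy a smaller radius?
\item Does approximate privacy help?
\end{enumerate}
We show that the factor of two on $\log N$ is necessary for general ranges. It remains necessary under approximate privacy, and for error $1.99$ times the modulus. It disappears for error $2.01$ times the modulus, and it disappears at no cost in error when $f$ is real-valued.

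\subsection{Setting, definitions, and contributions}

Two datasets are \emph{neighbors} if their Hamming distance is at most one. A mechanism $M:\X^n\to\T$ is $(\eps,\delta)$-differentially private, or $(\eps,\delta)$-DP, if $\Prob(M(x)\in E)\le e^\eps\Prob(M(x')\in E)+\delta$ for all neighbors $x,x'$ and all $E\subset\T$~\cite{DMNS06,DR14}. When $\delta=0$ we write $\eps$-DP and speak of pure privacy. The output must be a point of $\T$. Throughout the paper we assume
\[
0<\eps\le1,\qquad 0<\beta\le\tfrac1{12},\qquad N\ge8,\qquad C\ge1 .
\]

\begin{definition}
A mechanism $M$ is \emph{$(C,k,\beta)$-accurate} for $f$ if
\[
\Prob\big(d(M(x),f(x))>C\,\omega_f(x;k)\big)\le\beta\quad\text{for all }x\in\X^n .
\]
We call $C$ the \emph{stretch} and $k$ the \emph{radius}.
\end{definition}

\begin{definition}
The \emph{optimal radius} $\kopt_{\eps,\delta}(N,C,\beta)$ is the least integer $k\ge0$ with the following property. For every $\X$ and $n$, every metric space $\T$ with at most $N$ points, and every $f:\X^n\to\T$, some $(\eps,\delta)$-DP mechanism is $(C,k,\beta)$-accurate for $f$.
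\end{definition}

The guarantee is thus specific to each dataset, but the radius must work for all functions, as it does in~\eqref{eq:classical}. There is no point in considering $C<1$ when $\delta\le1/2$: for a nonconstant binary function, the mechanism would have to answer correctly with probability $11/12$ at two neighbors with different values.

\subsubsection{Contributions and outline}

\paragraph{The exact radius under pure privacy.}
For $1\le C<2$ we prove that
\[
\eps\,\kopt_{\eps,0}(N,C,\beta)=2\log N+\log\tfrac1\beta\pm O(1).
\]
The lower bound (Section~\ref{sec:lower-pure}) holds for a simple voting rule. The upper bound (Section~\ref{sec:general}) caps the probabilities of unlikely outputs in~\eqref{mech:inv}, which removes the factor of two on $\log\frac1\beta$.

\paragraph{Real-valued functions.}
When $\T$ is a set of $N$ real numbers, the optimal radius under pure privacy is $\frac1\eps(\log\frac N\beta\pm O(1))$ (Section~\ref{sec:line}). Mechanism~\eqref{mech:inv} can need twice this.

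\paragraph{The tradeoff between stretch and radius.}
Fix $C,\eps,\beta$. Combining the lower bounds with the mechanisms of Section~\ref{sec:stretch}, we obtain
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac{\eps\,\kopt_{\eps,\delta}(N,C,\beta)}{\log N}=
\begin{cases}
2 & \text{if }\delta=0\text{ and }1\le C<2,\\
1 & \text{if }\delta=0\text{ and }C>2,\\
2/\lfloor C\rfloor & \text{if }\delta\to0\text{ and }\log\frac1\delta=o(\log N).
\end{cases}
\end{equation}
We do not determine the limit at the single point $C=2$ when $\delta=0$.

\paragraph{Notation.}
For real $k\ge0$, let $\Ham(x,k)=\{y:\dist(x,y)\le k\}$ and $S_k(x)=f(\Ham(x,k))$. The closed ball in $\T$ is $B(u,r)$. The distance to an empty set is $\infty$, and $\log$ is the natural logarithm. Constants in $O(\cdot)$ are numerical.

\subsection{Background and related work}

Mechanism~\eqref{mech:inv} predates its analysis in~\cite{AD20}, which describes its history. Durfee~\cite{Dur25} refines its continuous version by changing the distribution within each level set of the score, keeping the probability of each level. Fang, Dong and Yi~\cite{FDY22} and Linder, Raskhodnikova, Smith and Steinke~\cite{LRSS25} treat real-valued functions with a modulus defined by deletions. The latter authors obtain radius $O(\frac1\eps\log\frac N\beta)$ under pure privacy, with a lower bound of the same order, and radius $2^{O(\log^*N)}\frac1\eps\log\frac1\delta$ under approximate privacy. These results leave constant factors unspecified. For the leading constant of $\kopt_{\eps,0}$, we know of no earlier bounds beyond~\eqref{eq:classical} and the packing argument~\cite{HT10}.

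The factor of two has been studied for private selection. Liu and Talwar~\cite[Appendix~D]{LT19} prove by packing that it is unavoidable when selecting among private candidates. McKenna and Sheldon~\cite{MS20} improve on the exponential mechanism while keeping its exponent, and Steinke and Ullman~\cite{SU17} prove lower bounds of order $\log N$ for selection under approximate privacy. Our problem has more structure. The best score is always zero, and any point close to $f(x)$ is acceptable whatever its score. Our upper bounds use both facts.

Several of our tools are borrowed. The lower bound for approximate privacy uses $\mathbb Z/2$-homology covers of graphs and their embedding in the Hamming cube, as in Arzhantseva, Guentner and \v{S}pakula~\cite{AGS12}. It is related to Willett's theorem~\cite{Wil11} that graphs of large girth and degree at least three lack Property~A. The covering lemma of Section~\ref{sec:stretch} is in the spirit of sparse partitions~\cite{AP90}, and it groups balls by cardinality as in measured descent~\cite{KLMN05}. We choose a scale before a location as do Beimel, Nissim and Stemmer~\cite{BNS13}, and we use the stability test of~\cite{DL09,ST13}. Averaging over radii to reduce sensitivity also appears in~\cite{LRSS25}.

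\section{Lower bounds on the radius}\label{sec:lower}

\subsection{Pure privacy}\label{sec:lower-pure}

We first record what the standard packing argument gives, and how~\eqref{mech:inv} behaves on the same example. The proof is in Appendix~\ref{app:packing}.

\begin{proposition}[Packing bound]\label{prop:packing}
For every $N$-point metric space $\T$ and integer $k\ge0$, there is a function $f$ into $\T$ with the following properties. If some $\eps$-DP mechanism is $(C,k,\beta)$-accurate for $f$, then $\eps k\ge\log\frac N\beta-4$. If mechanism~\eqref{mech:inv} is $(C,k,\beta)$-accurate for $f$, then $\eps k\ge2\log\frac N\beta-3$.
\end{proposition}

Packing uses datasets near which $f$ is constant. To double its bound, we use datasets near which $f$ takes two values. Suppose two elections are held, and $f$ reports the winner of the more decisive one. When both are won by the same wide margin, a third candidate can become the value of $f$ only by overcoming the sum of the two margins. An accurate mechanism must therefore name one of the two winners. But erasing a single margin is enough to hide the identity of that winner. This difference yields the factor of two, as we show in Appendix~\ref{app:elections}.

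\begin{theorem}[Lower bound for pure privacy]\label{thm:lower-pure}
If $1\le C<2$, then
\[
\eps\,\kopt_{\eps,0}(N,C,\beta)\ge2\log N+\log\tfrac1\beta-11 .
\]
\end{theorem}

\subsection{Approximate privacy}

The preceding argument compares events of probability about $1/N$, so it fails when $\delta$ is much larger than that. The next bound needs only $\delta\ll\eps$, and it applies to every stretch.

\begin{theorem}[Lower bound for approximate privacy]\label{thm:lower-approx}
Let $\delta\ge0$, and let $g\ge1$ be an integer with $\delta e^{\eps g}\le\eps/8$. Then
\[
\kopt_{\eps,\delta}(N,C,\beta)\ge\frac{2}{\lfloor C\rfloor}\cdot\frac{\log N}{\eps+3/g}-16g .
\]
\end{theorem}

We prove this in Appendix~\ref{app:approx}. The range is the vertex set of a random regular graph of degree about $e^{\eps g}$, and crossing an edge takes $2g$ changes to the data. At the midpoint of an edge, privacy forces the mechanism to use outputs that are likely at both endpoints. Accuracy confines the use of each output to a small set of vertices, and small sets span too few edges for both conditions to hold. A separate lemma realizes the graph inside a Hamming cube without creating shortcuts. The resulting sample size is very large, and we have not tried to reduce it.

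\section{The capped inverse sensitivity mechanism}\label{sec:capped}

In~\eqref{mech:inv}, every output reserves half of the privacy budget for changes in the normalizing constant. We instead give very unlikely outputs probabilities that do not depend on that constant, so they can decay at the full rate $\eps$. The remaining outputs absorb the normalization.

Let $J$ be a finite set. For $j\in J$, let $\ell_j:\X^n\to[0,\infty)$ be a $1$-Lipschitz score, and assume that $\min_j\ell_j(x)=0$ for every $x$. Put $w_j(x)=e^{-\eps\ell_j(x)/2}$. Given constants $A_j\ge1$, the \emph{capped mechanism} outputs $j$ with probability
\begin{equation}\label{mech:cap}
p_j(x)=\min\big\{\lambda(x)\,w_j(x),\ A_j\,w_j(x)^2\big\},\tag{M.2}
\end{equation}
where $\lambda(x)$ is the least positive number for which these sum to one. The sum is continuous and nondecreasing in $\lambda$. An index of score zero contributes $1$ at $\lambda=1$, so $\lambda(x)$ exists and is at most $1$. By construction,
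\begin{equation}\label{eq:cap}
p_j(x)\le A_je^{-\eps\ell_j(x)} .
\end{equation}

\begin{lemma}\label{lem:cap}
Mechanism~\eqref{mech:cap} is $\eps$-DP if every ordered pair of neighbors $x,x'$ satisfies
\begin{equation}\label{eq:cond}
\sum_{j:\ \ell_j(x')>\ell_j(x)}\min\Big\{A_jw_j(x')^2,\ \frac{\lambda(x)^2}{A_j}\Big\}\le\frac{\lambda(x)}8 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta=e^{\eps/2}$, $\lambda=\lambda(x)$, $w_j=w_j(x)$ and $w_j'=w_j(x')$. Then $w_j/\theta\le w_j'\le\theta w_j$. It suffices to prove $\lambda(x')\le\theta\lambda$, since this gives $p_j(x')\le\theta^2p_j(x)$ for all $j$. We may assume $\theta\lambda<1$. Set $q_j=\min\{\theta\lambda w_j',A_jw_j'^2\}$. We must show that $\sum_jq_j\ge1=\sum_jp_j(x)$.

An index $a$ with $\ell_a(x')=0$ has $q_a=\theta\lambda$ and $p_a(x)\le\lambda$, so it gains at least $(\theta-1)\lambda$. Now consider an index with $q_j<p_j(x)$. Because $\theta\lambda w_j'\ge\lambda w_j\ge p_j(x)$, we must have $q_j=A_jw_j'^2<\theta\lambda w_j'$ and $w_j'<w_j$. The first relation gives $q_j\le\theta^2\lambda^2/A_j$. Since $p_j(x)\le A_jw_j^2\le\theta^2q_j$, the loss at $j$ is
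\[
p_j(x)-q_j\le(\theta^2-1)q_j\le(\theta^2-1)\theta^2\min\{A_jw_j'^2,\lambda^2/A_j\}.
\]
By~\eqref{eq:cond}, the total loss is at most $(\theta^2-1)\theta^2\lambda/8$. This is at most $(\theta-1)\lambda$, because $(\theta+1)\theta^2<8$ when $\eps\le1$.
\end{proof}

\subsection{The optimal radius for general ranges}\label{sec:general}

Let $J$ be the image of $f$, and take $\ell_t=\len_f(\cdot\,;t)$ and $A_t=8N$. The sum in~\eqref{eq:cond} is at most $N\lambda(x)^2/(8N)\le\lambda(x)/8$, so the mechanism is private. Summing~\eqref{eq:cap} over the outputs of score at least $k+1$ proves the following.

\begin{theorem}[General ranges]\label{thm:upper-general}
For every $f:\X^n\to\T$ with $|\T|\le N$, there is an $\eps$-DP mechanism $M$ such that
\[
\Prob\big(\len_f(x;M(x))>k\big)\le8N^2e^{-\eps(k+1)}
\]
for all $x$ and all integers $k\ge0$. Hence $\eps\,\kopt_{\eps,0}(N,1,\beta)\le2\log N+\log\frac8\beta$.
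\end{theorem}

This matches Theorem~\ref{thm:lower-pure} up to an additive constant. The two theorems also settle the expected-loss form of the guarantee in~\cite[Section~3.1]{AD20}. Let $L\ge0$ be nondecreasing and at most $L^\star$ on the distances of $\T$. Then Theorem~\ref{thm:upper-general} gives
\[
\E\big[L\big(d(M(x),f(x))\big)\big]\le L\Big(\omega_f\big(x;\tfrac1\eps\log\tfrac{8N^2}{\beta}\big)\Big)+\beta L^\star .
\]
Conversely, the proof of Theorem~\ref{thm:lower-pure} uses only that $\Prob(d(M(x),f(x))>1)\le\beta$ at datasets with $\omega_f(x;k)\le1$. Taking $L(r)=1\{r>1\}$ shows that, for general $f$ and $L$, no $\eps$-DP mechanism can lower the radius in this display by more than $O(1/\eps)$.

\subsection{The optimal radius for real-valued functions}\label{sec:line}

When the range is ordered, we can replace the cap $A_t=8N$ by a numerical constant. We do so by applying~\eqref{mech:cap} to a surrogate for $f$, which rounds $f(x)$ to a dyadic grid whose spacing reflects the variation of $f$ near $x$. At any dataset, the values of the surrogate near $f(x)$ then have bounded total weight.

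\begin{theorem}[Ordered ranges]\label{thm:line}
Let $\T\subset\mathbb R$ have $N$ elements. For every $f:\X^n\to\T$ there is an $\eps$-DP mechanism $M$ such that, whenever $\eps k\ge\log\frac N\beta+43$,
\[
\Prob\big(\min S_k(x)\le M(x)\le\max S_k(x)\big)\ge1-\beta\quad\text{for all }x .
\]
In particular, $M$ is $(1,k,\beta)$-accurate.
\end{theorem}

See Appendix~\ref{app:line} for the proof. By Proposition~\ref{prop:packing}, this radius is optimal up to $O(1/\eps)$ for every such $\T$, and it is asymptotically half of what~\eqref{mech:inv} needs in the worst case. We have not optimized the constant $43$, so the bound improves on~\eqref{eq:classical} only when $N/\beta$ is large.

\section{Trading stretch for radius}\label{sec:stretch}

\subsection{Pure privacy with stretch above two}

For general ranges, Theorem~\ref{thm:lower-pure} rules out any improvement at stretch below two. Just above two, the radius falls to the packing bound.

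\begin{theorem}\label{thm:stretch-pure}
For all $\eta,\gamma\in(0,\frac12]$,
\[
\eps\,\kopt_{\eps,0}\big(N,2(1+\eta)^2,\beta\big)\le\frac{\log(96N/\beta)}{1-\gamma}+O\Big(\frac1\gamma\log\frac{\log N}{\eta\beta}\Big).
\]
\end{theorem}

The two factors of $N$ in Theorem~\ref{thm:upper-general} have different sources. One counts all the outputs. The other counts the outputs whose scores can change at a given dataset. We assign a representative point to each ball of $\T$ so that the product of these two counts is $O(N)$.

To state the construction, call a pair $(u,r)$ with $u\in\T$ and $r\in\{0\}\cup\{(1+\eta)^i:i\in\mathbb Z\}$ a \emph{grid ball}. Containment and intersection refer to the set $B(u,r)$.

\begin{lemma}\label{lem:color}
Let $|\T|\le N$ and $\eta\in(0,\frac12]$. Each grid ball $B$ can be given one of $K=O(\eta^{-2}\log^2N)$ colors and a representative $\tau(B)\in\T$ so that the following hold.
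\begin{enumerate}[(a)]
\item If $B=(u,r)$ and $B'$ have the same color and both contain $v$, then $d(\tau(B'),v)\le2(1+\eta)r$.
\item Each color $c$ has an integer $\Delta_c\ge1$ such that the balls of color $c$ have at most $2N/\Delta_c$ distinct representatives, and those containing any one point have at most $\Delta_c$.
\end{enumerate}
\end{lemma}

The mechanism spends a small part of its budget choosing a color, and then runs~\eqref{mech:cap} on the representatives of that color. Appendices~\ref{app:color} and~\ref{app:stretch-pure} prove the lemma and the theorem.

\subsection{Approximate privacy with arbitrary stretch}

When $\delta>0$ the packing bound no longer applies, and each additional unit of stretch helps.

\begin{theorem}\label{thm:stretch-approx}
For all $\delta\in(0,1)$ and $\gamma\in(0,\frac12]$,
\[
\eps\,\kopt_{\eps,\delta}(N,C,\beta)\le\frac2{\lfloor C\rfloor}\cdot\frac{\log(2N/\beta)}{1-\gamma}+O\Big(\frac1\gamma\log\frac{\log N}{\min\{\beta,\delta\}}\Big).
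\]
\end{theorem}

The mechanism first releases a scale $r\le\omega_f(x;k)$ and rounds all distances up to multiples of $r$. It scores an output by its smallest and largest rounded distances to $S_j(x)$, averaged over the radii $j$. This score has sensitivity about $1/k$, and it separates a good output from all inaccurate ones by about $\lfloor C\rfloor$. The details are in Appendix~\ref{app:stretch-approx}.

\subsection{Comparing the bounds}

\begin{corollary}
For fixed $C,\eps,\beta$, the limits~\eqref{eq:main} hold. If $1\le C<2$, the limit equals $2$ for every sequence $\delta=\delta_N\ge0$ tending to zero.
\end{corollary}

\begin{proof}
If $\delta\to0$, we can choose $g\to\infty$ with $g=o(\log N)$ and $\delta e^{\eps g}\le\eps/8$ for large $N$. Theorem~\ref{thm:lower-approx} then shows that the lower limit is at least $2/\lfloor C\rfloor$. Theorem~\ref{thm:upper-general} matches this for $C<2$. When $\log\frac1\delta=o(\log N)$, Theorem~\ref{thm:stretch-approx} matches it for all $C$, on letting $N\to\infty$ and then $\gamma\to0$. The case $\delta=0$, $C>2$ follows in the same way from Proposition~\ref{prop:packing} and Theorem~\ref{thm:stretch-pure}, with $\eta$ chosen so that $2(1+\eta)^2\le C$.
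\end{proof}

Besides the point $C=2$ under pure privacy, our bounds leave open the constants for $C\ge2$ when $\beta$ or $\delta$ is polynomially small in $N$. All of our mechanisms compute distances between sets of datasets, as~\eqref{mech:inv} does, and we make no claim about their running time.

\appendix

\section{Proofs of lower bounds (Section~\ref{sec:lower})}

The first two proofs use the same voting model. A record is an up-vote or a down-vote on one element of $\T$, so $\X=\T\times\{\pm1\}$. Let $\sigma_t(x)$ be the sum of the votes on $t$. Changing one record moves the vector $\sigma(x)$ by at most $2$ in $\ell_1$-norm. Given $k$, the \emph{base dataset} has $k+2$ up-votes and $k+2$ down-votes on every element. For $0\le i\le k+2$, \emph{raising $t$ by $i$} means flipping the first $i$ down-votes on $t$, which makes $\sigma_t=2i$.

\subsection{Proof of Proposition~\ref{prop:packing}}\label{app:packing}

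Let $f(x)$ maximize $\sigma_t(x)$, with ties broken in a fixed order. Let $x(t,i)$ be the base dataset with $t$ raised by $i$. Then $f=t$ on $\Ham(x(t,k+1),k)$, so the modulus at $x(t,k+1)$ is zero. An accurate mechanism must output $t$ there with probability at least $1-\beta$.

Let $j=\min\{k+1,\lfloor\frac1\eps\log\frac1{2\beta}\rfloor\}$. By group privacy, $\Prob(M(x(t,k+1-j))\ne t)\le\beta e^{\eps j}\le\frac12$. At the base dataset, each $t$ therefore has probability at least $\frac12e^{-\eps(k+1-j)}$. Summing over $t$ gives $\eps(k+1-j)\ge\log\frac N2$. In particular $j<k+1$, and so
\[
\eps k\ge\log\tfrac N2+\log\tfrac1{2\beta}-2\eps\ge\log\tfrac N\beta-4 .
\]

For the second claim, raising $s\ne t$ by $k+2$ makes $s$ the winner, so $\len_f(x(t,k+1);s)\le k+2$. Accuracy of~\eqref{mech:inv} thus requires $(N-1)e^{-\eps(k+2)/2}\le\beta/(1-\beta)$. Since $N\ge8$ and $\beta\le\frac1{12}$, this implies $\eps k\ge2\log\frac N\beta-3$. \qed

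\subsection{Proof of Theorem~\ref{thm:lower-pure}}\label{app:elections}

Let $\T$ be the disjoint union of two sides $\T_1$ and $\T_2$, each of size $m=\lfloor N/2\rfloor$. Distinct points on the same side are at distance $2$, and points on opposite sides are at distance $1$. The \emph{lead} of $t$ is $\sigma_t$ minus the largest score of another element on its side. Let $f(x)$ be an element of largest lead, with ties broken in a fixed order. Suppose $M$ is $\eps$-DP and $(C,k,\beta)$-accurate for $f$.

For $a\in\T_1$ and $b\in\T_2$, let $x(a,i;b,j)$ be the base dataset with $a$ raised by $i$ and $b$ raised by $j$. Put $p=\lfloor k/2\rfloor+1$, so that $k<2p\le k+2$.

We claim that if $i,j\ge p$, then $f$ takes only the values $a$ and $b$ within distance $k$ of $x=x(a,i;b,j)$. Suppose that $f(y)=t\in\T_1\setminus\{a\}$; the other side is symmetric. Let $D_1$ and $D_2$ be the $\ell_1$-norms of $\sigma(y)-\sigma(x)$ on the two sides. At $y$, the lead of $t$ is at most $D_1-2p$, and the lead of $b$ is at least $2p-D_2$. Hence $D_1+D_2\ge4p$, and $\dist(x,y)\ge2p>k$. This proves the claim.

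At $x(a,p+1;b,p)$ the value of $f$ is $a$ and the modulus is at most $1$. Since $C<2$, the output lies in $\T_1\setminus\{a\}$ with probability at most $\beta$. Likewise, at $x(a,p;b,p+1)$ it lies in $\T_2\setminus\{b\}$ with probability at most $\beta$. For an integer $0\le h\le p$, both datasets are at distance $2p-2h+1$ from $x(a,h;b,h)$. Split the output at this last dataset into the four events $\T_1\setminus\{a\}$, $\T_2\setminus\{b\}$, $\{a\}$ and $\{b\}$. Group privacy gives
\[
1\le2\beta e^{\eps(2p-2h+1)}+e^{\eps h}\Big[\Prob\big(M(x(a,0;b,h))=a\big)+\Prob\big(M(x(a,h;b,0))=b\big)\Big].
\]
The dataset $x(a,0;b,h)$ does not depend on $a$, and $x(a,h;b,0)$ does not depend on $b$. Averaging over $a$ and $b$ yields
\begin{equation}\label{eq:elections}
1\le2\beta e^{\eps(2p-2h+1)}+\frac{2e^{\eps h}}m .
\end{equation}

Because $2\beta e^\eps<\frac12$, taking $h=p$ shows that $e^{\eps p}>m/4$. We may therefore take $h=\lfloor\frac1\eps\log\frac m4\rfloor\in[0,p]$. Then~\eqref{eq:elections} gives $\eps(2p-2h+1)\ge\log\frac1{4\beta}$. Using $k\ge2p-2$ and $m\ge4N/9$, we conclude that
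\[
\eps k\ge2\log\tfrac m4+\log\tfrac1{4\beta}-5\eps\ge2\log N+\log\tfrac1\beta-11 .\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower-approx}}\label{app:approx}

The first lemma lets an arbitrary graph play the role of the space of datasets.

\begin{lemma}\label{lem:transfer}
Let $\Gamma$ be a finite connected simple graph with vertex set $V$ and at least one edge, and let $k\ge0$ be an integer. There are $n$, a map $\pi:\{0,1\}^n\to V$, and distributions $(\mu_v)_{v\in V}$ on $\{0,1\}^n$ with the following properties.
\begin{enumerate}[(a)]
\item If $v$ and $v'$ are adjacent, then $\mu_v$ and $\mu_{v'}$ have a coupling supported on pairs of neighbors.
\item If $x$ is in the support of $\mu_v$, then $\pi(x)=v$, and $d_\Gamma(\pi(y),v)\le k$ for all $y\in\Ham(x,k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{cover} of a graph replaces each vertex by a nonempty finite set, its fiber, and each edge by a perfect matching between the two fibers. A cover of a cover is a cover. So is a connected component of a cover of a connected graph.

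Let $\Lambda=(W,E)$ be a connected graph, and fix $w_0\in W$. Identify $\{0,1\}^E$ with the sets of edges. For $w\ne w_0$, let $Z_w$ consist of the edge sets whose odd-degree vertices are exactly $w_0$ and $w$. Let $Z_{w_0}$ consist of those with no odd-degree vertex. These sets are nonempty and disjoint. For an edge $e=ww'$, flipping coordinate $e$ is a bijection from $Z_w$ to $Z_{w'}$. These bijections define a cover $\widehat\Lambda$ of $\Lambda$, which is a subgraph of the cube. For $w\ne w'$, the symmetric difference of $x\in Z_w$ and $x'\in Z_{w'}$ has odd degree exactly at $w$ and $w'$, so it contains a path between them. Thus
\begin{equation}\label{eq:noncontract}
\dist(x,x')\ge d_\Lambda(w,w')\qquad\text{for }x\in Z_w,\ x'\in Z_{w'} .
\end{equation}

A cycle in $\widehat\Lambda$ projects to a closed nonbacktracking walk in $\Lambda$ that uses every edge an even number of times. The edges of such a walk contain a cycle, so the girth of $\widehat\Lambda$ is at least twice that of $\Lambda$. Starting from $\Gamma$ and iterating, we obtain a connected cover $\Lambda$ of $\Gamma$ with girth greater than $6k+1$. Let $\mathrm{pr}:W\to V$ be its projection, which does not increase distances. Form the sets $Z_w$ for this $\Lambda$, put $n=|E|$, and let $\mu_v$ be uniform on $\bigcup_{\mathrm{pr}(w)=v}Z_w$. Since $\widehat\Lambda$ covers $\Gamma$, its matchings give the couplings in (a).

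For $y\in\{0,1\}^n$, let $W(y)=\{w:\dist(y,Z_w)\le k\}$. We claim that some vertex $c(y)\in W$ is within distance $k$ of every member of $W(y)$. If $y\in Z_w$, we take $c(y)=w$, which works by~\eqref{eq:noncontract}. If $W(y)$ is empty, any vertex will do. Otherwise fix $w_1\in W(y)$. By~\eqref{eq:noncontract}, $W(y)$ has diameter at most $2k$, so all shortest paths between its members lie in the ball of radius $3k$ around $w_1$. By the girth bound, this ball induces a tree. In a tree, a set of diameter at most $2k$ lies within distance $k$ of a middle vertex of a longest path between its members. This proves the claim.

Set $\pi(y)=\mathrm{pr}(c(y))$. If $x\in Z_w$ and $y\in\Ham(x,k)$, then $w\in W(y)$, and (b) follows.
\end{proof}

The second lemma is a standard property of random graphs.

\begin{lemma}\label{lem:sparse}
For every integer $q\ge3$ there is a connected bipartite $q$-regular multigraph on at most $N$ vertices in which every set of $m\le N/(100q^2)$ vertices spans at most $2m$ edges.
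\end{lemma}

\begin{proof}
Take $q$ independent uniform perfect matchings between two sides of size $\lfloor N/2\rfloor$. Fix a set $U$ of $m$ vertices, where $1\le m\le N/(100q^2)$. Reveal one at a time the at most $qm$ edges leaving its vertices on the first side. Given the past, each lands in $U$ with probability at most $m/(\lfloor N/2\rfloor-m)\le3m/N$. The probability that some $m$-set spans at least $2m$ edges is therefore at most
\[
\binom Nm\binom{qm}{2m}\Big(\frac{3m}N\Big)^{2m}\le\Big(\frac{9e^3q^2m}{4N}\Big)^m\le0.46^m .
\]
These bounds sum to less than one. Take a connected component of an outcome in which none of these events occurs.
\end{proof}

We now prove the theorem. Put
\[
s=\lfloor C\rfloor,\qquad q=\lceil7e^{\eps g}\rceil,\qquad \rho=\Big\lfloor\frac1s\Big(\frac{\log(N/200)}{\log q}-3\Big)\Big\rfloor .
\]
Since $\log7\le\log q\le\eps g+3$, we have $\rho\ge\frac{\log N}{s(\eps g+3)}-7$. If $\rho\le0$, the claimed bound is negative. Otherwise it suffices to show that the radius $k=2g(\rho-1)$ is not achievable.

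Let $G$ be the multigraph of Lemma~\ref{lem:sparse}. Let $\T$ be its vertex set, with the metric $d(u,v)=\lceil d_G(u,v)/\rho\rceil$. Form $\Gamma$ by subdividing each edge of $G$ into a path of length $2g$. Let $\phi$ send each vertex of $\Gamma$ to a nearest vertex of $G$, which is within distance $g$. Apply Lemma~\ref{lem:transfer} to $\Gamma$ and $k$, and put $f=\phi\circ\pi$. If $x$ is in the support of $\mu_v$ and $y\in\Ham(x,k)$, then $d_\Gamma(f(x),f(y))\le k+2g=2g\rho$. Hence $d_G(f(x),f(y))\le\rho$, and $\omega_f(x;k)\le1$.

Suppose $M$ is $(\eps,\delta)$-DP and $(C,k,\beta)$-accurate for $f$. Let $P_v$ be the law of $M(x)$ when $x\sim\mu_v$. For an edge $e=uv$ of $G$, write $P_e$ for the law at the midpoint of its path. Because $d$ is integer-valued, $P_e$ gives mass at least $1-\beta$ to points within $d_G$-distance $s\rho$ of an endpoint of $e$. Let $U_t$ be the ball of radius $s\rho+1$ around $t$ in $G$, and write $e\subset U_t$ if it contains both endpoints. Then
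\begin{equation}\label{eq:edge-acc}
\sum_{t:\ e\subset U_t}P_e(t)\ge1-\beta\ge\tfrac{11}{12}.
\end{equation}

By Lemma~\ref{lem:transfer}(a), the laws at adjacent vertices of $\Gamma$ satisfy the $(\eps,\delta)$-DP inequality. Iterating it $g$ times gives $P_e(E)\le e^{\eps g}P_u(E)+\delta e^{\eps g}/\eps$ for every $E\subset\T$. Thus $\sum_t(P_e(t)-e^{\eps g}P_u(t))_+\le\frac18$, and the same holds for $v$. Together with~\eqref{eq:edge-acc}, this yields
\begin{equation}\label{eq:edge-min}
e^{\eps g}\sum_{t:\ e\subset U_t}\min\{P_u(t),P_v(t)\}\ge\tfrac{11}{12}-\tfrac14=\tfrac23 .
\end{equation}

The choice of $\rho$ ensures that $|U_t|\le2q^{s\rho+1}\le N/(100q^2)$, so Lemma~\ref{lem:sparse} applies to every subset of $U_t$. For each $t$,
\[
\sum_{e=uv\subset U_t}\min\{P_u(t),P_v(t)\}=\int_0^1\#\big\{\text{edges within }\{u\in U_t:P_u(t)>z\}\big\}\,dz\le2\sum_{u\in\T}P_u(t).
\]
The right side sums over $t$ to $2|\T|$. Summing~\eqref{eq:edge-min} over the $q|\T|/2$ edges therefore gives $q|\T|/3\le2e^{\eps g}|\T|$. This contradicts $q\ge7e^{\eps g}$. \qed

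\section{Proof for real-valued functions (Section~\ref{sec:line})}\label{app:line}

The conclusion of Theorem~\ref{thm:line} depends only on the order of $\T$, so we take $\T=\{1,\dots,N\}$. Let $I_r(x)$ be the set of integers from $\min S_r(x)$ to $\max S_r(x)$. Set
\[
W=110,\qquad A=(16W)^2,\qquad Q=320AW,\qquad k_h=\frac{\log(QN)-h/2}\eps .
\]
The radii $k_h$ are positive for $0\le h\le\log_2N+1$.

\paragraph{The surrogate.}
For a dataset $y$, let $h(y)$ be the largest integer $h\in[0,\log_2N]$ with $|I_{k_h}(y)|\ge2^h$. For $h=h(y)$ we then have
\begin{equation}\label{eq:height}
|I_{k_h}(y)|\ge2^h\qquad\text{and}\qquad|I_{k_{h+1}}(y)|<2^{h+1}.
\end{equation}
The interval $I_{k_h}(y)$ contains a run of $2^h$ consecutive integers that includes $f(y)$. We can therefore choose a multiple $t(y)$ of $2^h$ with
\begin{equation}\label{eq:round}
t(y)\in I_{k_h}(y)\qquad\text{and}\qquad|t(y)-f(y)|<2^h .
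\end{equation}
Let $F(y)=(h(y),t(y))$. We run~\eqref{mech:cap} on the image of $F$, with scores $\ell_{h,t}=\len_F(\cdot\,;(h,t))$ and all caps equal to $A$, and output the coordinate $t$. For each $h$ there are at most $N/2^h$ pairs $(h,t)$.

\paragraph{Bounds on the weights.}
Suppose $h(y)=h>h'=h(x)$, and let $D=\dist(x,y)$. By~\eqref{eq:height},
\[
|I_{k_h+D}(x)|\ge|I_{k_h}(y)|\ge2^{h'+1}>|I_{k_{h'+1}}(x)|,
\]
so $D>k_{h'+1}-k_h=(h-h'-1)/(2\eps)$. The same argument applies with $x$ and $y$ exchanged. Hence every pair satisfies
\[
\eps\,\ell_{h,t}(x)\ge(|h-h(x)|-1)/2 .
\]
Call $(h,t)$ \emph{near} $x$ if $|t-f(x)|<3\cdot2^h$, and \emph{far} otherwise. There are at most six near pairs for each $h$, so
\begin{equation}\label{eq:near}
\sum_{\text{near}}w_{h,t}(x)^{1/2}\le6\sum_{i\in\mathbb Z}e^{-(|i|-1)/8}\le W .
\end{equation}
If $F(y)=(h,t)$ and $\dist(x,y)\le k_{h+1}$, then $f(x)$ and $f(y)$ both lie in $I_{k_{h+1}}(y)$. By~\eqref{eq:height} and~\eqref{eq:round}, the pair is then near $x$. Far pairs thus have $\ell_{h,t}(x)>k_{h+1}$, and
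\begin{equation}\label{eq:far}
\sum_{\text{far}}Aw_{h,t}(x)^2\le A\sum_{h\ge0}\frac N{2^h}\cdot\frac{e^{(h+1)/2}}{QN}\le\frac{10A}Q=\frac1{32W}.
\end{equation}

\paragraph{Privacy.}
Let $x,x'$ be neighbors and $\lambda=\lambda(x)$. The probabilities at $x$ sum to one, so~\eqref{eq:near} and~\eqref{eq:far} give $1\le\lambda W+1/(32W)$. Thus $\lambda\ge1/(2W)$. By~\eqref{eq:far} at $x'$, the pairs far from $x'$ contribute at most $\lambda/16$ to the sum in~\eqref{eq:cond}. For the pairs near $x'$ we use
\[
\min\{Aw^2,\lambda^2/A\}\le(Aw^2)^{1/4}(\lambda^2/A)^{3/4}\le\lambda\,w^{1/2}/\sqrt A .
\]
By~\eqref{eq:near} at $x'$, they contribute at most $\lambda W/\sqrt A=\lambda/16$. Lemma~\ref{lem:cap} shows that the mechanism is $\eps$-DP.

\paragraph{Accuracy.}
Consider a pair with $t\notin I_k(x)$, and let $F(y)=(h,t)$. If $t$ is at distance at least $2^h$ from $I_k(x)$, then $f(y)\notin I_k(x)$ by~\eqref{eq:round}, so $\dist(x,y)>k$. There are at most $2N$ pairs in all. For each $h$, at most two other values of $t$ lie outside $I_k(x)$. For these, $t\in I_{k_h}(y)\subset I_{k_h+\dist(x,y)}(x)$ forces $\dist(x,y)>k-k_h$. By~\eqref{eq:cap},
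\[
\Prob(M(x)\notin I_k(x))\le Ae^{-\eps k}\Big(2N+2QN\sum_{h\ge0}e^{-h/2}\Big)\le6AQ\,Ne^{-\eps k}.
\]
Since $6AQ<e^{43}$, the theorem follows. \qed

\section{Proofs for larger stretch (Section~\ref{sec:stretch})}

\subsection{Proof of Lemma~\ref{lem:color}}\label{app:color}

For a grid ball $B=(u,r)$, let $j=j(B)=\lfloor\log_2|B(u,4r)|\rfloor$. Any two subsets of $B(u,4r)$ of size $2^j$ intersect. Call $B$ \emph{clustered} if it meets some set of $2^j$ points of diameter at most $\eta r$. Balls of radius zero are clustered. We use separate colors for the two kinds of ball.

\paragraph{Clustered balls.}
Fix a total order on the nonempty subsets of $\T$ along which the diameter is nondecreasing. For a clustered ball $B$, let $Z(B)$ be the first subset of $B(u,4r)$ of size $2^j$. A set witnessing that $B$ is clustered lies in $B(u,(1+\eta)r)$. So $Z(B)$ meets that set and has diameter at most $\eta r$, which gives
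\begin{equation}\label{eq:core}
Z(B)\subset B(u,(1+2\eta)r).
\end{equation}
Give $B$ the color $j$, and let $\tau(B)$ be the first point of $Z(B)$ in a fixed order of $\T$.

Suppose $B=(u,r)$ and $B'=(u',r')$ intersect and have the same color $j$, with $r\le r'$. Then $d(u,u')\le2r'$, so $Z(B)\subset B(u',4r')$ by~\eqref{eq:core}. Hence $Z(B')$ meets $Z(B)$ and comes no later in the order. In particular, its diameter is at most $\eta r$. It follows that $Z(B')\subset B(u,(1+3\eta)r)\subset B(u,4r)$, so $Z(B)$ comes no later than $Z(B')$. The two sets are therefore equal.

Thus intersecting balls of color $j$ have the same representative. This gives (b) with $\Delta_c=1$, and (a) follows from~\eqref{eq:core}.

\paragraph{Other balls.}
Let $L=\lceil\log(8/\eta)/\log(1+\eta)\rceil$. Group the remaining balls $(u,(1+\eta)^i)$ by the pair $(j,\,i\bmod L)$. We claim that intersecting balls in one group have equal radii. Suppose instead that $(u,r)$ and $(u',r')$ both contain $v$ and that $r<r'$. Then $8r\le\eta r'$. A subset of $B(u,4r)$ of size $2^j$ containing $v$ would show that $(u',r')$ is clustered, a contradiction. Since concentric balls intersect, the claim also shows that each group has at most $N$ members.

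Within a group, repeatedly choose a point that lies in the largest number of balls still lacking a representative, and make it the representative of all of them. If this number lies in $[2^p,2^{p+1})$, give these balls the color $(j,\,i\bmod L,\,p)$. At most $N/2^p$ steps assign this color. Just before the first of them, every point lies in fewer than $2^{p+1}$ unassigned balls, and all the balls that will get this color are still unassigned. So (b) holds with $\Delta_c=2^{p+1}$. For (a), the points $\tau(B')$ and $v$ both lie in $B'$, which has the same radius as $B$.

The total number of colors is $O(L\log^2N)$, and $L=O(\eta^{-2})$. \qed

\subsection{Proof of Theorem~\ref{thm:stretch-pure}}\label{app:stretch-pure}

Apply Lemma~\ref{lem:color}. Let $\eps_1=\gamma\eps$ and $\eps_2=(1-\gamma)\eps$, and set
\[
a=\Big\lceil\frac2{\eps_1}\log\frac{48K}\beta\Big\rceil,\qquad b=\Big\lceil\frac1{\eps_2}\log\frac{96N}\beta\Big\rceil,\qquad k=b+3a .
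\]
This $k$ satisfies the claimed bound. For each dataset $z$, fix a grid ball $B_z$ of smallest radius that contains $S_{b+2a}(z)$.

\paragraph{The mechanism.}
First release a color $c$ by running~\eqref{mech:inv}, with parameter $\eps_1$, on the function that maps $z$ to the color of $B_z$.

For each representative $t$ of color $c$, let $Y_t$ be the set of datasets $y$ such that $S_b(y)\subset B'$ for some ball $B'$ of color $c$ with $\tau(B')=t$. Let $Y_\bot$ be the set of datasets that lie in no $Y_t$. Run~\eqref{mech:cap} with parameter $\eps_2$ and
\[
\ell_t=\min\{\dist(\cdot,Y_t),b\},\quad A_t=16\Delta_c,\qquad\ell_\bot=\min\{\dist(\cdot,Y_\bot),a\},\quad A_\bot=16 .
\]
These scores are $1$-Lipschitz, and their minimum is zero at every dataset. Output the result, replacing $\bot$ by a fixed point of $\T$.

\paragraph{Privacy.}
If $\ell_t(x)<b$, then some $y\in Y_t$ has $f(x)\in S_b(y)$. Thus
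\begin{equation}\label{eq:active}
\ell_t(x)<b\ \text{ implies }\ t=\tau(B')\text{ for some ball $B'$ of color $c$ containing }f(x).
\end{equation}
By Lemma~\ref{lem:color}(b), at most $\Delta_c$ representatives have $\ell_t(x)<b$, and only these can have $\ell_t(x')>\ell_t(x)$. The sum in~\eqref{eq:cond} is therefore at most $\lambda(x)^2(\frac1{16}+\frac1{16})\le\lambda(x)/8$. So the second step is $\eps_2$-DP for every $c$, and the composition is $\eps$-DP.

\paragraph{Accuracy.}
By~\eqref{eq:classical}, with probability at least $1-\beta/3$, the color $c$ is that of $B_z$ for some $z\in\Ham(x,a)$. Condition on such a $c$. We have
\[
S_{b+a}(x)\subset S_{b+2a}(z)\subset S_k(x)\subset B(f(x),\omega_f(x;k)).
\]
Hence $B_z$ contains $S_{b+a}(x)$ and has radius at most $(1+\eta)\omega_f(x;k)$. In particular $\Ham(x,a)\subset Y_{\tau(B_z)}$, so $\ell_\bot(x)=a$. By~\eqref{eq:cap}, the result is $\bot$ with probability at most $16e^{-\eps_2a}\le\beta/3$. It is a representative with $\ell_t(x)=b$ with probability at most
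\[
\frac{2N}{\Delta_c}\cdot16\Delta_c\,e^{-\eps_2b}\le\frac\beta3 .
\]
In the remaining case,~\eqref{eq:active} and Lemma~\ref{lem:color}(a), applied to $B_z$, $B'$ and $v=f(x)$, give $d(t,f(x))\le2(1+\eta)^2\omega_f(x;k)$. \qed

\subsection{Proof of Theorem~\ref{thm:stretch-approx}}\label{app:stretch-approx}

Let $s=\lfloor C\rfloor$, $\xi=\min\{\beta,\delta\}/4$, $\eps_1=\gamma\eps/2$ and $\eps_2=(1-\gamma)\eps$. Set
\[
a=\Big\lceil\frac2{\eps_1}\log\frac{1+2\log_2N}\xi\Big\rceil,\qquad b=\Big\lceil\frac2{s\eps_2}\log\frac{2N}\beta\Big\rceil+6a,\qquad k=b+12a+2 .
\]
This $k$ satisfies the claimed bound. Define $R_j(x)=\min_{y\in\Ham(x,j)}\omega_f(y;k)$, which is nonincreasing in $j$. Call $r$ \emph{good} for $x$ if $R_{12a}(x)\le r\le\omega_f(x;k)$.

\begin{lemma}\label{lem:scale}
There is a $(2\eps_1,\xi)$-DP mechanism that, at every $x$, outputs a number $r\ge0$ that is good for $x$ with probability at least $1-2\xi$.
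\end{lemma}

\begin{proof}
Rank the at most $N^2$ distances that occur in $\T$, including zero, as $1,2,\dots$ in increasing order. The \emph{height} of a distance is the exponent of the largest power of two dividing its rank. Between any two distances of equal height there is one of greater height. So the interval $E(y)=[R_{9a}(y),R_{3a}(y)]$ contains a unique distance $r(y)$ of maximal height. Call that height $\nu(y)$. For the same reason, if $E(y)$ and $E(y')$ intersect and $\nu(y)=\nu(y')$, then $r(y)=r(y')$.

For $y\in\Ham(x,3a)$, the inclusions between Hamming balls give
\[
R_{12a}(x)\le R_{9a}(y)\le R_{6a}(x)\le R_{3a}(y)\le\omega_f(x;k).
\]
Therefore, on $\Ham(x,3a)$, the value $r(y)$ is good for $x$ and is determined by $\nu(y)$.

First release a height $\hat\nu$ by running~\eqref{mech:inv} on the function $\nu$, with parameter $\eps_1$. For each $y$, fix a nearest dataset $y'$ with $\nu(y')=\hat\nu$, and put $\varphi(y)=r(y')$. Let $D(x)$ be the distance from $x$ to the set where $\varphi\ne\varphi(x)$. Draw Laplace noise $\zeta$ of scale $1/\eps_1$. Output $\varphi(x)$ if $D(x)+\zeta>1+\frac1{\eps_1}\log\frac1\xi$, and output $0$ otherwise.

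For neighbors with the same value of $\varphi$, the second step is a function of a Laplace mechanism with parameter $\eps_1$. For neighbors with different values, both have $D=1$, and the test passes with probability $\xi/2$. So the second step is $(\eps_1,\xi)$-DP, and the composition is $(2\eps_1,\xi)$-DP.

The function $\nu$ takes at most $1+2\log_2N$ values. By~\eqref{eq:classical}, with probability at least $1-\xi$ we have $\hat\nu=\nu(z)$ for some $z\in\Ham(x,a)$. In that case every $y\in\Ham(x,a)$ has $\dist(y,y')\le2a$, so $y'\in\Ham(x,3a)$ and $\varphi(y)=r(z)$. Then $D(x)\ge a+1$, and the good value $r(z)$ is output with probability at least $1-\xi$.
\end{proof}

\paragraph{The mechanism.}
Release $r$ by Lemma~\ref{lem:scale}. Let $\bar d(v,t)$ be the least $i\in\{0,\dots,s\}$ with $d(v,t)\le ir$, and let it be $s+1$ if there is none. This is a metric, including when $r=0$. For $t\in\T$, let $m_j^-(x,t)$ and $m_j^+(x,t)$ be the minimum and maximum of $\bar d(v,t)$ over $v\in S_j(x)$. Define
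\[
\psi_t(x)=\frac12\sum_{j=1}^b\big(m_j^-(x,t)+m_j^+(x,t)\big),
\]
and output $t$ with probability proportional to $e^{-\eps_2\psi_t(x)/2}$.

If $r$ is good for $x$, there is $z\in\Ham(x,12a)$ with $\omega_f(z;k)\le r$. Writing $u=f(z)$, we have
\begin{equation}\label{eq:center}
u\in S_{12a}(x)\qquad\text{and}\qquad\bar d(u,v)\le1\ \text{ for all }v\in S_{b+2}(x).
\end{equation}

\paragraph{Privacy.}
Let $x,x'$ be neighbors, and suppose $r$ is good for $x$. For $j\ge1$ we have $S_{j-1}(x)\subset S_j(x')\subset S_{j+1}(x)$. Hence $m_j^+(x',t)\le m_{j+1}^+(x,t)$ and $m_j^-(x',t)\le m_{j-1}^-(x,t)$. The sums telescope, and with all terms evaluated at $(x,t)$ we get
\[
2\big(\psi_t(x')-\psi_t(x)\big)\le m_{b+1}^+-m_1^++m_0^--m_b^-\le m_{b+1}^+-m_b^-\le2 .
\]
The last step holds because $S_{b+2}(x)$ has $\bar d$-diameter at most $2$, by~\eqref{eq:center}. Since $S_{b+1}(x')\subset S_{b+2}(x)$, the same bound holds with $x$ and $x'$ exchanged. Thus $|\psi_t(x)-\psi_t(x')|\le1$ for all $t$, and the output probabilities at $x$ and $x'$ given $r$ differ by a factor of at most $e^{\eps_2}$.

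Fix $E\subset\T$, and let $\chi(r)=\min\{1,e^{\eps_2}\Prob(M(x')\in E\mid r)\}$. Write $\E_x$ for the expectation over the scale released at $x$. Because $0\le\chi\le1$, Lemma~\ref{lem:scale} gives
\[
\Prob(M(x)\in E)\le\E_x[\chi(r)]+2\xi\le e^{2\eps_1}\E_{x'}[\chi(r)]+3\xi\le e^\eps\,\Prob(M(x')\in E)+\delta .
\]

\paragraph{Accuracy.}
Suppose $r$ is good for $x$, and write $\omega=\omega_f(x;k)\ge r$. By~\eqref{eq:center}, we have $m_j^\pm(x,u)\le1$ for all $j\le b$, and $m_j^-(x,u)=0$ for $j\ge12a$. Thus $\psi_u(x)\le b/2+6a$.

Now let $d(t,f(x))>s\omega$. Then $\bar d(f(x),t)=s+1$, so $m_j^+(x,t)=s+1$. Every $v\in S_b(x)$ has $d(v,t)>(s-1)\omega\ge(s-1)r$, so $m_j^-(x,t)\ge s$ for $j\le b$. Thus $\psi_t(x)\ge b(s+\frac12)$. The total probability of all such $t$ is at most
\[
Ne^{-\eps_2(sb-6a)/2}\le\beta/2 .
\]
The scale fails to be good with probability at most $2\xi\le\beta/2$. The mechanism is therefore $(s,k,\beta)$-accurate, and hence $(C,k,\beta)$-accurate. \qed

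\end{document}
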